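# On the existence of optimal multiresolution models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the shift-invariant spaces with a prescribed number of generators, there is always one nearest to a given finite set of signals. We ask whether there is also a nearest multiresolution analysis (MRA), that is, a best wavelet for the data. We show that this problem is ill-posed in a stable way: for any number of signals, including one, it has no solution on a nonempty open subset of the Schwartz class. On this set we identify the infimum and the weak limit of every minimizing sequence. In the other direction, a best MRA exists for all data with spectrum in $[-R,R]$ if and only if $R$ is less than twice the Nyquist frequency, and it exists for Baire-generic data in $L^2(\mathbb R)$.

## 1. Introduction

### 1.1. Motivation

A closed subspace $V$ of the complex space $L^2(\mathbb R)$ is *shift-invariant* if it is preserved by integer translations. Its *length* is the least number of functions whose translates span a dense subspace of $V$. It is *refinable* if $f(\cdot/2)\in V$ whenever $f\in V$.

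Let $\mathcal R_k$ be the family of refinable shift-invariant spaces of length at most $k$. Let $\mathcal M\subset\mathcal R_1$ be the family of core spaces of MRAs: those $V$ that have an orthonormal basis $\{\varphi(\cdot-n)\}_{n\in\mathbb Z}$ and whose dyadic dilates have dense union. Each member of $\mathcal M$ gives an orthonormal wavelet basis. Adapting the wavelet to the data leads to the following problem.

**Problem 1 (Least squares multiresolution approximation).** Let $\mathcal C$ be $\mathcal M$ or $\mathcal R_k$, and let $l\ge1$. Given $\mathbf F=(f_1,\dots,f_m)\in L^2(\mathbb R)^m$, find $V_1,\dots,V_l\in\mathcal C$ minimizing
$$e(\mathbf F;V_1,\dots,V_l)=\sum_{i=1}^m\min_{1\le j\le l}\|f_i-P_{V_j}f_i\|^2 .$$

For $l=1$ this is the question of the best wavelet for a class of signals. Tewfik, Sinha and Jorgensen [TSJ92] and Gopinath, Odegard and Burrus [GOB94] optimize over filters of a fixed length. Unser [U93] solves the one-stage filter bank problem for stationary processes, and shows that the Shannon MRA is optimal for nonincreasing spectral densities. We know of no earlier answer to the existence question for general data and unrestricted filters.

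### 1.2. MSAP and refinability

Following Aldroubi and Tessera [AT10], a family $\mathcal C$ has the *Minimum Subspace Approximation Property* (MSAP) if $e(\mathbf F;V)$ attains its infimum on $\mathcal C$ for every $\mathbf F$. This implies existence for every $l$ [ACM08].

Shift-invariant spaces of bounded length have MSAP [ACHM07]. The property survives when one imposes invariance under a finer lattice [CM16], or uses a split crystallographic group [BCHM20]. Refinability is also an invariance, under a semigroup of dilations, so one might expect the same answer. Our main result shows otherwise. Write $\mathcal S$ for the Schwartz class.

**Theorem 1.1.** *For every $m\ge1$ there is a nonempty open set $\mathcal O\subset\mathcal S^m$ such that, for all $\mathbf F\in\mathcal O$:*

1. *Problem 1 has no solution in $\mathcal M$ or in $\mathcal R_1$, for any $l\ge1$.*
2. *There is a core space $U$ of an MRA on the lattice $\frac13\mathbb Z$ such that*
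$$\inf_{V\in\mathcal M}e(\mathbf F;V)=\inf_{V\in\mathcal R_1}e(\mathbf F;V)=\sum_i\Big(\|f_i\|^2-\tfrac13\|P_Uf_i\|^2\Big),$$
*and $P_{V_n}\to\frac13P_U$ in the weak operator topology for every minimizing sequence $(V_n)$.*

*For $m\ge3$ and $l=1$, the same holds on a nonempty open set of real-valued Schwartz data.*

Thus neither smoothness of the data nor a small smooth perturbation restores existence. The closest analogue we know is the theorem of de Silva and Lim on best low-rank tensor approximation [dSL08].

The approach of [AT10] is to study MSAP through weak limits of projectors, and it guides the proof. An MRA that samples three times too densely can be thinned to one third of its size with arbitrarily small loss. Exact thinning would require a set of measure $1/3$ invariant under the doubling map, and no such set exists. The main work is to show that every competitor pays for its failure of invariance, even after the data are perturbed.

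More generators do not help.

**Theorem 1.2.** *For every $k\ge1$, the family $\mathcal R_k$ fails MSAP.*

We also prove existence in three situations. With $\hat f(x)=\int f(t)e^{-2\pi ixt}dt$, the Nyquist band is $[-\frac12,\frac12]$.

**Theorem 1.3.** *Let $m\ge1$. The infimum of $e(\mathbf F;V)$ over $\mathcal R_1$ is attained at a member of $\mathcal M$:*

1. *if all $\hat f_i$ vanish outside $[-R,R]$ for some $R<1$;*
2. *for all $\mathbf F$ in a dense $G_\delta$ subset of $L^2(\mathbb R)^m$;*
3. *for all $\mathbf F$ in some nonempty open subset of $\mathcal S^m$.*

*The bound in (1) is sharp. Already for one signal, existence fails in $\mathcal M$ when $R=1$, and in $\mathcal R_1$ for every $R>1$.*

### 1.3. Organisation

Section 2 passes to the frequency domain and proves Theorem 1.3(1) and (2). Section 3.1 describes the thinning, and Section 3.2 applies it to Theorem 1.2. Sections 3.3–3.6 establish a criterion for stable nonexistence. The examples of Section 3.7 complete the proofs of Theorems 1.1 and 1.3.

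## 2. Refinable spaces and MSAP

### 2.1. Reformulation in terms of fibers and filters

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\theta\|$ be the distance from $\theta$ to $\mathbb Z$. Functions and sets on $\mathbb T$ are identified with periodic ones on $\mathbb R$. Statements about measurable functions hold almost everywhere.

For a function $u$ on $\mathbb R$, let $u_\theta$ be its restriction to $\theta+\mathbb Z$, and put
$$[u,w](\theta)=\sum_{n\in\mathbb Z}u(\theta+n)\overline{w(\theta+n)},\qquad |u|_\theta=[u,u](\theta)^{1/2}.$$
A sum over $2\eta=\theta$ runs over the two halves of $\theta$ in $\mathbb T$. The operator $Lu(\theta)=\frac12\sum_{2\eta=\theta}u(\eta)$ is the adjoint of $u\mapsto u(2\,\cdot)$.

The doubling map is ergodic. Taking weak\* cluster points gives the following fact.

**(E)** If indicator functions $\chi_n$ on $\mathbb T$ have mean $c$ and $\|\chi_n-\chi_n(2\,\cdot)\|_1\to0$, then $\chi_n\to c$ weak\* in $L^\infty$.

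For an odd integer $q\ge1$, define $\mathcal R_k(q)$ like $\mathcal R_k$, using the lattice $q\mathbb Z$. The unitary $f\mapsto\sqrt q f(q\,\cdot)$ carries $\mathcal R_k(q)$ onto $\mathcal R_k$ and is a homeomorphism of $\mathcal S$.

We use the range function theorem [BDR94, B00]. Closed $q\mathbb Z$-invariant spaces $V$ correspond to measurable families of closed subspaces $V(\xi)\subset\ell^2(\xi+\frac1q\mathbb Z)$. The projector $P_V$ acts fiber by fiber on Fourier transforms, and the length of $V$ is $\operatorname{ess\,sup}\dim V(\xi)$. After identifying cosets by $x\mapsto x/2$, refinability reads
$$V(2\xi)\subset V(\xi)\oplus V(\xi+\tfrac12).\tag{2.1}$$

Call a measurable function $v$ *$q$-admissible* if $\sum_n|v(x+n/q)|^2\le1$ and
$$v(2x)=a(x)v(x),\qquad |a(x)|^2+|a(x+\tfrac12)|^2\le1,$$
for some $\frac1q$-periodic *filter* $a$. Every $q$-admissible function is $1$-admissible. Put
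$$J_q(v)=\sum_i\int_0^{1/q}\Big|\sum_{s=0}^{q-1}[v,\hat f_i](\theta+s/q)\Big|^2d\theta .$$

**Lemma 2.1.** *The fibers of each $V\in\mathcal R_1(q)$ are spanned by a $q$-admissible $v$ such that $\sum_i\|P_Vf_i\|^2=J_q(v)$ for all data. Conversely, each $q$-admissible $v$ spans the fibers of some $V\in\mathcal R_1(q)$ with $\sum_i\|P_Vf_i\|^2\ge J_q(v)$.*

*Proof.* Choose $v$ to be a unit vector in each nonzero fiber, and zero elsewhere. By (2.1), $v(2x)=a(x)v(x)$ with $a$ periodic; take $a=0$ on zero fibers. Then $|a(x)|^2+|a(x+\frac12)|^2$ is the squared norm of $v$ on $2x+\frac1q\mathbb Z$, so it is at most $1$. Conversely, the fibers spanned by an admissible $v$ satisfy (2.1), and normalizing them can only increase $J_q$. ∎

For $V\in\mathcal R_1$ spanned by $v$, let
$$\mathcal Z(V)=\{x:v(2^jx)=0\text{ for all }j\in\mathbb Z\}.$$
The dilates of $V$ have dense union exactly when $\mathcal Z(V)$ is null [BDR93]. So $V\in\mathcal M$ if and only if $\mathcal Z(V)$ is null and all fibers are lines. The first part of the next lemma is known for frame MRAs; see [KKL05, LWW14].

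**Lemma 2.2.** *Let $V\in\mathcal R_1$.*

1. *If $\mathcal Z(V)$ is null, then $V$ is contained in a member of $\mathcal M$.*
2. *For $0<r<\frac12$ there are $V_r\in\mathcal M$, containing all functions with spectrum in $[-r,r]$, such that $\limsup_{r\to0}e(\mathbf F;V_r)\le e(\mathbf F;V)$. If the data have spectrum in $[r-1,1-r]$, then $e(\mathbf F;V_r)\le e(\mathbf F;V)$.*

*In particular, the infima over $\mathcal M$ and $\mathcal R_1$ always agree.*

*Proof.* (1) For $x\in[-\frac12,\frac12)$ put $V'(x)=V(x)$ if this fiber is nonzero, and $V'(x)=V'(x/2)\oplus\{0\}$ otherwise. The recursion stops, since $v(2^{-j}x)\ne0$ for large $j$. The new fibers are lines and satisfy (2.1).

(2) Take $v$ from Lemma 2.1. Let $N_r$ be the set of $x$ such that $2^{-j}x$ is at distance less than $r$ from an odd integer for some $j\ge0$. These sets decrease to a null set as $r\to0$, and $N_r$ misses $[r-1,1-r]$.

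The function $v_r=v1_{\mathbb R\setminus N_r}$ is admissible: replace $a(x)$ by $0$ when $2x$ is within $r$ of an odd integer. For $|x|<r$, its fiber over $x$ is supported on $\{x\}$. Enlarge this fiber space to the line of all sequences supported on $\{x\}$. This preserves (2.1), and (1) then gives $V_r$. Finally $J_1(v_r)\to J_1(v)$ by dominated convergence, with equality in the band-limited case. ∎

### 2.2. Band-limited data

*Proof of Theorem 1.3(1).* By the two lemmas, it suffices to maximize $J_1$. Let $I=[-R,R]$. An admissible $v$, with $c(x)=a(x/2)$, gives a measurable solution on $I$ of
$$|v|\le1,\qquad v(x)=c(x)v(x/2),\qquad\sum_{x\in(\theta+\mathbb Z)\cap I}|c(x)|^2\le1.\tag{2.2}$$

Conversely, given such a solution, put $a(y)=c(2y)$ on $I/2$ and $a=0$ on the rest of $[-\frac12,\frac12)$. Extend $a$ periodically, and extend $v$ by $v(2x)=a(x)v(x)$. Then $|v(x)|\le\prod_{j=1}^n|a(2^{-j}x)|$ for every $n$. By induction, the squares of this product sum to at most $1$ over any $2^n$ consecutive points of a coset. Hence $v$ is admissible.

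The set $H=\{\xi:\|\xi\|>R/2\}$ is a nonempty open arc. Almost every $\eta$ therefore has a first time $n(\eta)\ge0$ with $2^{n(\eta)}\eta\in H$. Call that point of $H$ the *root* of $\eta$. For $x\in I$ we have $x/2\notin H$, so $x$ and $x/2$ have the same root. Thus (2.2) only links unknowns with a common root. Moreover,
$$J_1(v)=\int_H\ \sum_{\operatorname{root}(\eta)=\xi}2^{-n(\eta)}\sum_i|[v,\hat f_i](\eta)|^2\,d\xi .$$

For fixed $\xi$, index the unknowns at the points $2^{-n}(\xi+j)$ by $(n,j)$. The solutions of (2.2) form a nonempty compact subset of a countable product of discs, with Borel graph in $\xi$. The integrand is continuous on this set for almost every $\xi$, because it is dominated termwise by the convergent series $2\sum2^{-n(\eta)}\sum_i|\hat f_i|_\eta^2$. It therefore has a maximum. The von Neumann–Aumann selection theorem gives maximizers depending measurably on $\xi$, and together they maximize $J_1$. ∎

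### 2.3. Generic data

*Proof of Theorem 1.3(2).* A tuple $(u_i)$ belongs to $K=\bigcup_{V\in\mathcal R_1}V^m$ exactly when, for almost every $\theta$, the vectors $(\hat u_i(2^j\cdot))_\theta$, with $i\le m$ and $j\ge0$, span at most a line. This condition passes to $L^2$ limits, so $K$ is closed. By Stechkin's theorem [S63], the points of a Hilbert space that have a nearest point in a given nonempty closed set contain a dense $G_\delta$. So generic data have an optimal $V\in\mathcal R_1$.

It remains to make $\mathcal Z(V)$ null. Let $e_*(\mathbf F)$ be the infimum over $\mathcal R_1$. Let $e_n(\mathbf F)$ be the infimum over those $V$ with $|\mathcal Z(V)\cap[-1,1]|\ge1/n$. Both are continuous, so $\{e_n>e_*\}$ is open.

To see that it is dense, fix $\mathbf F$ and $t>0$. For $r=2^{-N}$, obtain $\mathbf F_r$ by adding $t(2r)^{-1/2}1_{[-r,r]}$ to $\hat f_1$. This perturbation has norm $t$. Lemma 2.2(2) gives $\limsup_{r\to0} e_*(\mathbf F_r)\le e_*(\mathbf F)$.

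A space competing in $e_n$ has $|\mathcal Z(V)\cap[-r,r]|\ge r/n$, and the Fourier transforms of its elements vanish on this set. The fibers of the data over $\|\theta\|>r$ are unchanged. Hence
$$e_n(\mathbf F_r)\ge e_*(\mathbf F)+\frac{t^2}{2n}-o(1),$$
which proves density. For generic data, then, the optimal $V$ has $\mathcal Z(V)$ null, and Lemma 2.2(1) applies. ∎

## 3. Data without an optimal model

### 3.1. Weak limits of projectors

The following construction is a version of the Rokhlin tower argument.

**Proposition 3.1.** *Let $U\in\mathcal M$, let $q$ be odd, and let $1\le k<q$. Then $\frac kqP_U$ is a weak limit of projectors onto members of $\mathcal R_k(q)$.*

*Proof.* Let $\Phi$ span the fibers of $U$, with $[\Phi,\Phi]=1$ and filter $\mu$. For small $r$, let $H_r\subset\mathbb T$ consist of the $q$ arcs of radius $r$ centered at the points $s/q$. Put $\chi_r(\theta)=1$ if the first point of the orbit $\theta,2\theta,4\theta,\dots$ in $H_r$ lies in an arc with $0\le s<k$, and $\chi_r(\theta)=0$ otherwise.

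Doubling permutes $\frac1q\mathbb Z/\mathbb Z$, so $\chi_r=1$ at exactly $k$ points of almost every coset of this group. Also $\chi_r=\chi_r(2\,\cdot)$ off $H_r$. By (E), $\chi_r\to k/q$ weak\*.

Set $v_r(x)=\Phi(x)\prod_{j\ge0}\chi_r(2^{-j}x)$. Then $v_r(2x)=\mu(x)\chi_r(2x)v_r(x)$, so the $\mathbb Z$-invariant space $V_r$ spanned by $v_r$ is refinable. Its fibers for the lattice $q\mathbb Z$ have dimension at most $k$. Thus $V_r\in\mathcal R_k(q)$.

We have $v_r(x)=\chi_r(x)\Phi(x)$ unless some $2^{-j}x$, $j\ge1$, is within $r$ of $\frac1q\mathbb Z\setminus\{0\}$. For irrational $x$ this exception disappears when $r$ is small. Hence $|v_r-\chi_r\Phi|_\theta\to0$ almost everywhere, while $v_r=0$ where $\chi_r=0$. By dominated convergence,
$$\|P_{V_r}f\|^2=\int_{\mathbb T}\chi_r|[\hat f,\Phi]|^2+o(1)\longrightarrow\tfrac kq\|P_Uf\|^2.\qquad∎$$

**Remark 3.2.** This limit has fibers of rank $q$, so no projector onto a space of length $k$ dominates it. The weak-closure inclusion in Theorem 3.8 of the arXiv version of [AT10] therefore fails as stated. MSAP for shift-invariant spaces is unaffected, since [ACHM07] proves it directly.

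### 3.2. Proof for Haar data

This case shows the mechanism without any perturbation estimates.

*Proof of Theorem 1.2.* Fix an odd $q>k$. Let $U$ be the Haar space, with $\Phi=\widehat{1_{[0,1]}}$ and $\mu(\theta)=(1+e^{-2\pi i\theta})/2$. Take
$$f_j=\tfrac12\big(1_{[j,j+1]}-1_{[j+1,j+2]}\big),\qquad0\le j<q.$$
By Proposition 3.1, the supremum of $\sum_j\|P_Vf_j\|^2$ over $\mathcal R_k(q)$ is at least $k/2$.

Let $V\in\mathcal R_k(q)$ have fiber projectors $P(\theta)$, and put $B(\theta)=\|P(\theta)\Phi_\theta\|^2$. The vectors $\Phi_{\theta+s/q}$ are orthonormal, so $\int B\le k/q$. Since $\Phi_\theta=\bigoplus_{2\eta=\theta}\mu(\eta)\Phi_\eta$, (2.1) gives
$$B(\theta)\le\sum_{2\eta=\theta}|\mu(\eta)|^2B(\eta).$$
Using $\hat f_j(x)=e^{-2\pi ijx}\mu(x+\frac12)\Phi(x)$, we obtain
$$\sum_j\|P_Vf_j\|^2=q\int_{\mathbb T}(1-|\mu|^2)B\le\frac q2\int_{\mathbb T}B\le\frac k2 .$$

Suppose equality holds. Then $V(\theta)$ lies in the span of the $\Phi_{\theta+s/q}$, and $P(\theta)\Phi_\theta=\bigoplus_{2\eta=\theta}\mu(\eta)P(\eta)\Phi_\eta$. For $\eta'-\eta\in\frac1q\mathbb Z$, the entries $p(\eta,\eta')=\langle P(\eta)\Phi_\eta,\Phi_{\eta'}\rangle$ therefore satisfy
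$$p(2\eta,2\eta')\,\mu(\eta')=\mu(\eta)\,p(\eta,\eta').$$
Exchanging $\eta$ and $\eta'$ and taking moduli yields $(|\mu(\eta)|^2-|\mu(\eta')|^2)\,p(\eta,\eta')=0$. Hence $P$ is diagonal almost everywhere, and $B$ takes only the values $0$ and $1$. Taking $\eta'=\eta$ gives $B(2\eta)=B(\eta)$. Since $\int B=k/q$, this contradicts ergodicity. ∎

### 3.3. A criterion for stable nonexistence

Write $\langle x\rangle=1+|x|$. Let $X$ be the Banach space of $C^1$ functions with
$$\|u\|_X=\sup_x\langle x\rangle^4(|u(x)|+|u'(x)|)<\infty .$$
Consider $\mu,h_1,\dots,h_m,\lambda\in C^\infty(\mathbb T)$ subject to the following conditions.

**(A)** $|\mu(\theta)|^2+|\mu(\theta+\frac12)|^2=1$, $\mu(0)=1$, $\mu'(\frac12)=0$, and $\mu$ has no zero in $[-\frac14,\frac14]$. The function $\Phi(x)=\prod_{j\ge1}\mu(2^{-j}x)$ belongs to $X$.

**(B)** $\lambda\ge0$, and $\gamma:=\sum_i|h_i|^2$ satisfies $\gamma(\theta)=1+\lambda(\theta)-2|\mu(\theta)|^2\lambda(2\theta)$.

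**(C)** $\lambda>0$ and $\sum_ih_i(\theta)\overline{h_i(\theta+\frac13)}=0$. No two zeros of $\mu$ differ by $\frac13$, and $|\mu(\frac13)\mu(\frac23)|<\frac14$.

Condition (B) plays the role of a coboundary decomposition in ergodic optimization; compare [J19].

**Theorem 3.3.** *Assume (A), (B) and (C). If $\delta=\max_i\|\hat f_i-h_i\Phi\|_X$ is small enough, there is $U\in\mathcal M$ such that*
$$\sup_{V\in\mathcal R_1(3)}\sum_i\|P_Vf_i\|^2=\frac13\sum_i\|P_Uf_i\|^2 .$$
*The supremum is not attained, and $P_{V_n}\to\frac13P_U$ weakly for every maximizing sequence.*

Until Section 3.7, $g_i=\hat f_i$, and constants depend only on $\mu$, $\lambda$ and the $h_i$. The norm $\|\cdot\|_{\rm Lip}$ is the maximum of the sup norm and the Lipschitz constant.

### 3.4. The model on the finer lattice

The space $U$ depends on the data. We choose it so that the first-order term of $J_1$ vanishes.

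**Proposition 3.4.** *Assume (A) and (B), and let $\varepsilon>0$. If $\delta$ is small enough, there is $U\in\mathcal M$, spanned by a function $\tilde\Phi$ with $[\tilde\Phi,\tilde\Phi]=1$ and filter $\tilde\mu$, such that the following hold with $\alpha_i=[g_i,\tilde\Phi]$.*

1. *The numbers $\|\tilde\mu-\mu\|_{\rm Lip}$, $\|\alpha_i-h_i\|_{\rm Lip}$ and $\sup_\theta|\tilde\Phi-\Phi|_\theta$ are at most $\varepsilon$.*
2. *For a $1$-admissible $v$, put*
$$b=[v,\tilde\Phi],\qquad y(\theta)=|v-b\tilde\Phi|_\theta,\qquad D_2(\theta)=\sum_{2\eta=\theta}|\tilde\mu(\eta)b(\eta)|^2-|b(\theta)|^2 .$$
*Then $D_2\ge0$ and*
$$\Big|J_1(v)-\int_{\mathbb T}\sum_i|\alpha_i|^2|b|^2\Big|\le\varepsilon\int_{\mathbb T}(y^2+D_2).$$

*Proof.* **Step 1: nearby filters.** Let $\mathrm{Lip}_0$ be the space of Lipschitz functions on $\mathbb T$ that vanish at $0$. Put $\nu(\theta)=e^{2\pi i\theta}\overline{\mu(\theta+\frac12)}$. For small $z\in\mathrm{Lip}_0$, define
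$$\mu_z=\frac{\mu+z(2\,\cdot)\nu}{\sqrt{1+|z(2\,\cdot)|^2}},\qquad\nu_z=\frac{\nu-\bar z(2\,\cdot)\mu}{\sqrt{1+|z(2\,\cdot)|^2}},$$
$$\Phi_z(x)=\prod_{j\ge1}\mu_z(2^{-j}x),\qquad\Psi_z(2x)=\nu_z(x)\Phi_z(x).$$
The values of $\mu_z,\nu_z$ at $\theta$ and $\theta+\frac12$ form a unitary matrix. Also $\mu_z(0)=1$ and $\nu_z(0)=0$.

Mallat's argument [M89] gives $[\Phi_z,\Phi_z]=1$ everywhere. Indeed, the $n$-th partial product, restricted to $[-2^{n-1},2^{n-1})$, has unit fibers and is bounded by $|\Phi_z|/\min_{[-1/2,1/2]}|\Phi_z|$. Apply Fatou's lemma and then dominated convergence. So $\Phi_z$ spans a member of $\mathcal M$, and $[\Phi_z,\Psi_z]=0$.

We have $|\mu_z(x)|\le\min(2,1+C|x|)$ and $|\mu_z'|\le C$. From these bounds alone, any product of factors $\mu_z(2^{-j}x)$ with distinct $j\ge1$ is at most $C\langle x\rangle$ in modulus, and so is its derivative. In particular,
$$|\Phi_z|+|\Phi_z'|+|\Psi_z'|\le C\langle x\rangle,\qquad|\Psi_z|\le C|x|.$$

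**Step 2: the Euler–Lagrange map.** Put $\alpha_i=[g_i,\Phi_z]$ and $G=\sum_i\bar\alpha_ig_i$. Then $\|\alpha_i\|_{\rm Lip}\le C$ and $|G|+|G'|\le C\langle x\rangle^{-4}$. With $\mu_z^{(j)}(x)=\prod_{0\le n<j}\mu_z(2^nx)$, define for $x\ne0$
$$Y(x)=\sum_{j\ge0}2^j\,\overline{\mu_z^{(j)}(x)}\,G(2^jx).$$
The $j$-th term is $2^jK_j(2^jx)$, where $|K_j|+|K_j'|\le C\langle\cdot\rangle^{-3}$. Summing gives
$$|Y(x)|\le C|x|^{-1}\langle x\rangle^{-2},\qquad|Y'(x)|\le C|x|^{-2}\langle x\rangle^{-1}.\tag{3.1}$$
Thus $[Y,\Psi_z]$ is bounded and has derivative $O(1/\|\theta\|)$. Consequently
$$E(z,g)(\theta)=\|\theta\|\,[Y,\Psi_z](\theta)$$
defines a bounded map into $\mathrm{Lip}_0$ near the base point $z=0$, $g_i=h_i\Phi$.

The maps $E$ and $\alpha_i$ are real analytic in $(z,g)$ for the Lipschitz norm. To see this, replace $\bar z$ and $\bar g_i$ throughout by independent variables. The bounds above persist, and each point value is holomorphic. Cauchy's estimates, applied to point values and difference quotients, show that the Taylor series converge in Lipschitz norm.

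**Step 3: the derivative at the base point.** There $\alpha_i=h_i$, $G=\gamma\Phi$, and $Y=\kappa\Phi$, where
$$\kappa(\theta)=\sum_{j\ge0}2^j|\mu^{(j)}(\theta)|^2\gamma(2^j\theta).$$
Hence $E=0$ at the base point.

For $0<|\theta|\le\frac12$ we have $\mu^{(j)}(\theta)=\Phi(2^j\theta)/\Phi(\theta)$. So (B) telescopes to
$$\kappa=\lambda+\sum_{j\ge0}2^j|\mu^{(j)}|^2 .$$
The term with $\frac14<2^j|\theta|\le\frac12$ gives $\kappa\ge c/\|\theta\|$. By (3.1), $\kappa\le C/\|\theta\|$ and $|\kappa'|\le C/\|\theta\|^2$. Elements of $\mathrm{Lip}_0$ are $O(\|\theta\|)$, so multiplication by $\|\theta\|\kappa$ is an automorphism of $\mathrm{Lip}_0$.

Let a dot denote the derivative in the direction $z$, and write $\Psi=\Psi_0$. Then
$$\dot\Phi(2x)=z(2x)\Psi(2x)+\mu(x)\dot\Phi(x),\qquad\dot\Psi(2x)=-\bar z(2x)\Phi(2x)+\nu(x)\dot\Phi(x).$$
The continuous function $\beta=[\dot\Phi,\Phi]$ satisfies $\beta(0)=0$ and $\beta(\theta)=\sum_{2\eta=\theta}|\mu(\eta)|^2\beta(\eta)$. If $|\beta|$ is maximal at $\theta\in[-\frac12,\frac12]$, it is also maximal at $\theta/2$, since $\mu(\theta/2)\ne0$. Iterating gives $\beta=0$.

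It follows that $\dot\alpha_i=0$, $\dot G=0$ and $[\Phi,\dot\Psi]=-z$. Each term of $\dot Y$ is then a periodic multiple of $\Phi$, so $[\dot Y,\Psi]=0$. Therefore
$$\dot E=-\|\theta\|\kappa z .$$
The implicit function theorem provides $z=z(g)$ with $\|z\|_{\rm Lip}\le C\delta$ and $E(z,g)=0$. Denote the corresponding functions by $\tilde\mu,\tilde\nu,\tilde\Phi,\tilde\Psi$.

**Step 4: estimates.** We have $\|\tilde\mu-\mu\|_{\rm Lip}+\|\alpha_i-h_i\|_{\rm Lip}\le C\delta$. Cauchy's estimates also give
$$|\tilde\Phi-\Phi|\le C\delta\langle x\rangle,\qquad|Y-\kappa\Phi|\le C\delta|x|^{-1}\langle x\rangle^{-2}.$$
Hence $|\tilde\Phi-\Phi|_\theta^2=2\operatorname{Re}[\Phi-\tilde\Phi,\Phi](\theta)\le C\delta$. This proves (1). It also shows that $g_i^\perp=g_i-\alpha_i\tilde\Phi$ satisfies $|g_i^\perp|_\theta\le C\sqrt\delta$.

Put $Z=Y-[Y,\tilde\Phi]\tilde\Phi$. Since $E=0$, its fibers are orthogonal to those of both $\tilde\Phi$ and $\tilde\Psi$. By unitarity of the filter matrix, $[Z(2\,\cdot),\tilde\Phi]=0$. Taking components orthogonal to $\tilde\Phi$ in the identity $G=Y-2\bar{\tilde\mu}\,Y(2\,\cdot)$, we get
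$$\sum_i\bar\alpha_ig_i^\perp=Z-2\bar{\tilde\mu}\,Z(2\,\cdot).\tag{3.2}$$

We claim that $|Z|_\theta\le Cr$ for $\theta\neq0$, where $r=\delta^{1/4}$. For $r\le|\theta|\le\frac12$, this follows from $|Z|_\theta\le|Y-\kappa\tilde\Phi|_\theta\le C\sqrt\delta/|\theta|$.

For $0<|\theta|<r$, the conditions $\tilde\mu(\frac12)=\mu(\frac12)=\mu'(\frac12)=0$ give
$$1-|\tilde\Phi(\theta)|^2\le\sum_{j\ge1}|\tilde\mu(2^{-j}\theta+\tfrac12)|^2\le C(\theta^2+\delta|\theta|)^2,$$
and likewise $1-|\Phi(\theta)|^2\le C\theta^4$. The entry of $Y_\theta$ at $\theta$ contributes at most $|Y(\theta)|(1-|\tilde\Phi(\theta)|^2)^{1/2}\le Cr$ to $|Z|_\theta$. The remaining entries have norm at most $C\delta+\kappa(\theta)(1-|\Phi(\theta)|^2)^{1/2}\le Cr$. This proves the claim.

**Step 5: expansion of $J_1$.** Let $v$ have filter $a$. Put $\sigma=\bar{\tilde\mu}b$ and $t=[v,Z(2\,\cdot)]$. Then $|t|\le Cr\,y$, and
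$$b(\theta)=\sum_{2\eta=\theta}a(\eta)\overline{\tilde\mu(\eta)}\,b(\eta),\qquad[v,Z](\theta)=\sum_{2\eta=\theta}a(\eta)t(\eta).\tag{3.3}$$
With all sums over $2\eta=\theta$, the form
$$Q_\theta(\sigma,t)=\sum\bar\sigma t-\overline{\sum a\sigma}\,\sum at$$
is positive semidefinite, and $Q_\theta(\sigma,\sigma)=D_2(\theta)$.

Now expand $[v,g_i]=\bar\alpha_ib+[v,g_i^\perp]$. The last term is at most $C\sqrt\delta\,y$ in modulus. By (3.2) and (3.3), the mixed terms of $J_1(v)$ add up to
$$2\operatorname{Re}\int_{\mathbb T}\bar b\,\big([v,Z]-2\tilde\mu t\big)=-2\operatorname{Re}\int_{\mathbb T}Q_\theta(\sigma,t)\,d\theta .$$
By Cauchy–Schwarz for $Q_\theta$, this has modulus at most $Cr\int(y^2+D_2)$. This proves (2). ∎

### 3.5. The defect of a competitor

Assume also (C), and let $v$ be $3$-admissible with filter $a$. A *triple* is a set $\{\theta,\theta+\frac13,\theta+\frac23\}\subset\mathbb T$. The filter $a$ is constant on triples, and doubling maps each triple bijectively onto a triple. With $b,y,D_2$ as above, define
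$$D_1(\theta)=1-\sum_{s=0}^2|b(\theta+\tfrac s3)|^2,\qquad D(\theta)=D_1(\theta)+\sum_{s=0}^2D_2(\theta+\tfrac s3),\qquad\Delta=\int_{\mathbb T}D .$$
Admissibility gives $D_1\ge y^2$.

Let $S\subset\mathbb T$ select measurably, from each triple, one point where $|b|$ is largest. Put $\chi=1_S$, so that $\int\chi=\frac13$.

**Lemma 3.5.** *For each $\tau>0$ there are $N\ge2$ and $d>0$, depending only on $\mu$ and $\tau$, with the following property. Suppose $\|\tilde\mu-\mu\|_\infty<d$ and $\theta\in S$. Suppose also that $D(\eta)<d$ whenever $2^j\eta=\theta$ for some $0\le j\le N$. Then every $\eta$ with $2\eta=\theta$ or $4\eta=\theta$ belongs to $S$ and satisfies $|a(\eta)|\le|\mu(\eta)|+\tau$.*

*Proof.* We have $\mu(0)=1$ and $|\mu(\pm\frac13)|^2=1-|\mu(\mp\frac16)|^2<1$. Choose $N\geq 2$ so that $|\mu(\eta)|>|\mu(\eta\pm\frac13)|$ when $\|\eta\|\le2^{-N}$.

The iterated halves of the three points $\theta+s/3$, down to level $N$, form three finite binary trees. At each level the nodes split into triples, each containing one node of each tree.

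Suppose no $d$ works. Take counterexamples with $d\to0$, and pass to a limit of $\theta\in[0,1]$ and of the finitely many values of $a$ and $b$ on the trees. In the limit $\tilde\mu=\mu$, the first identity of (3.3) holds, $D_1=0$ at all levels, and $D_2=0$ at levels less than $N$.

Fix a triple at a level less than $N$. Its halves form two triples, on which $a$ takes values $a_0$ and $a_1$. By (3.3) and Cauchy–Schwarz,
$$1=\sum_{\text{triple}}|b|^2\le\sum_{\text{six halves}}|ab|^2=|a_0|^2+|a_1|^2\le1.$$
Equality here, and the equality $D_2=0$, give for each of the six halves
$$a(\eta)b(\eta)=\mu(\eta)b(2\eta),\qquad\overline{\mu(\eta)}\,b(\eta)=\overline{a(\eta)}\,b(2\eta).$$
Adding moduli yields $|b(\eta)|=|b(2\eta)|$ whenever $\mu(\eta)\ne0$. A triple contains at most one zero of $\mu$, and $|b|^2$ sums to $1$ on each triple. So $|b(\eta)|=|b(2\eta)|$ without exception.

Thus $|b|$ is constant on each tree, and $|a|=|\mu|$ below the root of any tree on which $b\ne0$. Each tree has a node at level $N$ with $\|\eta\|\le2^{-N}$. Since $a$ is constant on triples, the choice of $N$ allows only one tree with $b\ne0$. It is the tree of $\theta$, because $|b|$ is largest at $\theta$ in its triple.

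Hence $|b|=1$ and $|a|=|\mu|$ at the iterated halves of $\theta$. The conclusion therefore holds far enough along the sequence of counterexamples, a contradiction. ∎

The next estimates are *linear* in $\Delta$. This is essential: $\Delta$ can be arbitrarily small, so an error of order $\varepsilon\sqrt\Delta$ could not be absorbed. Put
$$A(\theta)=\sum_n|v(\theta+n)|\langle\theta+n\rangle^{-4}\le C.$$

**Lemma 3.6.** *If $\varepsilon$ in Proposition 3.4 is small enough, then*
$$\|\chi-\chi(2\,\cdot)\|_1+\int_{\mathbb T\setminus S}A+\big\||b|^2-\chi\big\|_1\le C\Delta .$$
*In particular, $\Delta>0$.*

*Proof.* By (C), we can choose $r,\tau>0$ and $c_0\in(4^{-3},1)$ such that
$$4(|\mu(\eta)|+\tau)(|\mu(2\eta)|+\tau)\le c_0\qquad\text{whenever }\eta\text{ is within }r\text{ of }\pm\tfrac13 .$$
Take $N,d$ from Lemma 3.5, and require $\varepsilon<\min(d,\frac12)$. Let $B$ be the set of points $2^j\eta$ with $0\le j\le N$ and $D(\eta)\ge d$. It is a union of triples, and $|B|\le2^{N+1}\Delta/d$.

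Each triple has exactly one point in $S$. So Lemma 3.5 gives $\chi(\eta)=\chi(2\eta)$ if $2\eta\notin B$, and $\chi(\eta)=\chi(4\eta)$ if $4\eta\notin B$. This bounds the first term. That term is positive by ergodicity, so $\Delta>0$.

For the second term, put $u=(1-\chi)|v|\le1$. If $4x\notin B$, then
$$u(4x)=|a(x)a(2x)|\,u(x)\le u(x).$$
Suppose in addition that $|x|\le r$ and $u(x)\ne0$. The point of $S$ in the triple of $x$ is then $\eta=x\pm\frac13$, and $4\eta\in S\setminus B$. Lemma 3.5 gives $|a(x)a(2x)|=|a(\eta)a(2\eta)|\le c_0/4$.

With $\omega(x)=\min(1,(r/|x|)^4)$, it follows that $4u(4x)\omega(4x)\le c_0u(x)\omega(x)$ whenever $4x\notin B$. Integrating over $\mathbb R$,
$$\int u\omega\le c_0\int u\omega+\int1_B\,\omega\le c_0\int u\omega+C|B|.$$
Since $\omega$ is comparable to $\langle x\rangle^{-4}$, this bounds the second term.

Finally, $|b|\le|[v,\Phi]|+\varepsilon|v|_\theta\le CA+\frac12(|b|+y)$. Hence $|b|^2\le C(A+D_1)$, and $\int_{\mathbb T\setminus S}|b|^2\le C\Delta$. On $S$, the quantity $1-|b|^2$ equals $D_1$ plus the other two values of $|b|^2$ in the triple. This bounds the third term. ∎

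### 3.6. Proof of Theorem 3.3

Fix a small $\varepsilon$, take $\delta\le\varepsilon$ small enough for Proposition 3.4, and let $U$ be the space it provides. Let $v$ be $3$-admissible.

The difference $J_3(v)-J_1(v)$ is an integral of cross terms
$$\sum_i[v,g_i](\theta)\overline{[v,g_i](\theta')},\qquad\theta'=\theta\pm\tfrac13 .$$
By (C), these vanish when $g_i$ is replaced by $h_i\Phi$. They are therefore bounded by $C\delta A(\theta)A(\theta')$. At least one of $\theta,\theta'$ lies outside $S$. So Lemma 3.6 and Proposition 3.4(2) give
$$J_3(v)=\int_{\mathbb T}\sum_i|\alpha_i|^2|b|^2+O(\varepsilon\Delta).$$

By (B) and Proposition 3.4(1),
$$\sum_i|\alpha_i|^2=1+\lambda-2|\tilde\mu|^2\lambda(2\,\cdot)+\rho,\qquad\|\rho\|_{\rm Lip}\le C\varepsilon .$$
Let $\rho_0=\int\rho$. Integrating gives $\sum_i\|P_Uf_i\|^2=1+\rho_0$. The definitions of $D_1$ and $D_2$ give
$$\int_{\mathbb T}\big(1+\lambda-2|\tilde\mu|^2\lambda(2\,\cdot)\big)|b|^2=\frac13-\frac13\int_{\mathbb T}D_1-\int_{\mathbb T}\lambda D_2 .$$

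To treat $\rho$, note that $L$ halves Lipschitz constants and preserves means. Hence $W=\sum_{n\ge0}L^n(\rho-\rho_0)$ satisfies $\|W\|_\infty\le C\varepsilon$ and $\rho-\rho_0=W-LW$. By Lemma 3.6,
$$\int\rho|b|^2=\int\rho\chi+O(\varepsilon\Delta)=\frac{\rho_0}3+\int W\,\big(\chi-\chi(2\,\cdot)\big)+O(\varepsilon\Delta)=\frac{\rho_0}3+O(\varepsilon\Delta).$$

Since $\min\lambda>0$, for small $\varepsilon$ there is $c>0$ such that every $3$-admissible $v$ satisfies
$$J_3(v)\le\frac13\sum_i\|P_Uf_i\|^2-c\,\Delta .\tag{3.4}$$
Lemma 2.1 and Proposition 3.1 now identify the supremum. It is not attained, because $\Delta>0$.

Let $(V_n)$ be a maximizing sequence, with $v_n$ as in Lemma 2.1. By (3.4), $\Delta_n\to0$. Take any $f$ with $\hat f\in X$. Off $S_n$ we have $|[v_n,\hat f]|\le\|\hat f\|_XA_n$. On $S_n$ we have $[v_n,\hat f]=b_n\overline{[\hat f,\tilde\Phi]}+O(y_n)$, with a constant depending on $f$. Lemma 3.6 and (E) give
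$$\|P_{V_n}f\|^2=\int_{\mathbb T}\chi_n|[\hat f,\tilde\Phi]|^2+o(1)\longrightarrow\tfrac13\|P_Uf\|^2 .$$
Density and polarization give the weak convergence. ∎

### 3.7. Concrete examples and applications

**Example 3.7 (one Schwartz signal).** Choose a smooth $\vartheta:\mathbb T\to[0,\frac\pi2]$ that vanishes on $[-\frac{17}{60},\frac{23}{60}]$ and equals $\frac\pi2$ exactly on $[\frac25,\frac7{10}]$. Put $w=\cos\vartheta$. Define $p$ on $\mathbb T$ by
$$p(\theta)=w(\theta)^2\Big(2+w\big(\tfrac{\theta+1}2\big)^2\Big)\ \text{ on }[-\tfrac3{10},\tfrac25],\qquad p=0\ \text{ on }[\tfrac25,\tfrac7{10}].$$
Set
$$\mu=\sqrt{\frac p{p+p(\cdot+\frac12)}},\qquad\lambda=Lp,\qquad h_1=\sqrt{1+\lambda}\,\sin\vartheta,\qquad h_2=\dots=h_m=0.$$
These functions are smooth, and $\lambda>0$. The filter $\mu$ equals $1$ near $0$ and vanishes exactly on $[\frac25,\frac7{10}]$. This arc contains $\frac23$ and has length less than $\frac13$. The function $h_1$ vanishes outside an open arc of length $\frac13$. So (C) holds.

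If $x\le-\frac35$, some $2^{-j}x$ with $j\ge1$ lies in $[-\frac35,-\frac3{10}]$, where $\mu=0$. If $x\ge\frac85$, some $\xi=2^{-j}x$ with $j\ge2$ lies in $[\frac25,\frac45)$, and then $\mu(\xi)\mu(2\xi)=0$. Hence $\Phi\in C_c^\infty(\mathbb R)$, and (A) holds.

For $\theta\in[-\frac3{10},\frac25]$ we have $p(\theta/2)=2$ and $p(\frac{\theta+1}2)=2w(\frac{\theta+1}2)^2$. Thus $p=w^2(1+\lambda)$ on all of $\mathbb T$. Since $2|\mu|^2\lambda(2\,\cdot)=p$,
$$1+\lambda-2|\mu|^2\lambda(2\,\cdot)=(1-w^2)(1+\lambda)=h_1^2,$$
which is (B).

**Example 3.8 (three real signals).** Let $\mu$ be the Daubechies filter of large order $N$ [D92, Chapters 6–7]. It has real coefficients, its scaling function is compactly supported and $C^5$, and
$$|\mu(\theta)|^2=1-c_N\int_0^\theta\sin^{2N-1}(2\pi t)\,dt,$$
where $c_N$ is determined by $\mu(\frac12)=0$. Its only zero is $\frac12$, of order $N$, and $|\mu(\pm\frac13)|\to0$ as $N\to\infty$. Conditions (A)–(C) hold with $\lambda=1$ and
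$$h_j(\theta)=\sqrt{2/3}\;e^{2\pi ij\theta}\mu(\theta+\tfrac12)\quad(j=1,2,3),\qquad h_j=0\quad(j>3).$$
The corresponding signals are real, compactly supported and $C^5$. Mollification approximates them by real Schwartz functions, with convergence of the Fourier transforms in $X$.

*Proof of Theorem 1.1.* Apply Theorem 3.3 to Example 3.7. For small $\delta_0$, the conditions $\|\hat f_i-h_i\Phi\|_X<\delta_0$ define a nonempty open subset of $\mathcal S^m$. Let $\mathcal O$ be its image under $f\mapsto\sqrt3f(3\,\cdot)$. With Lemma 2.2, this gives (2), and (1) for $l=1$.

Suppose $V_1,\dots,V_l$ were optimal for some $\mathbf F\in\mathcal O$. Assign each signal to a nearest subspace, say $f_1$ to $V_1$. Replace by $0$ the signals not assigned to $V_1$. The new data still belong to $\mathcal O$, because $h_i=0$ for $i\ge2$. But $V_1$ must be optimal for them, a contradiction.

Example 3.8 gives the statement about real data. ∎

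*Proof of Theorem 1.3(3).* Take $\mu$ from Example 3.7, now with $h_1=1$, the other $h_i=0$, and $\lambda=0$. Then (A) and (B) hold. For a $1$-admissible $v$, both $y^2$ and $D_2$ are at most $1-|b|^2$. Proposition 3.4 gives, for nearby data,
$$J_1(v)\le\sum_i\|P_Uf_i\|^2-(1-C\varepsilon)\int_{\mathbb T}(1-|b|^2).$$
So $U$ is optimal. ∎

**Example 3.9 (sharpness in Theorem 1.3).** Let $\hat f=1_{[0,1]}$. The only member of $\mathcal R_1$ containing $f$ is the space of functions with spectrum in $[0,1]$, which is not in $\mathcal M$. By Lemma 2.2, the infimum over $\mathcal M$ is $0$, and it is not attained.

For $R>1$, choose $\epsilon=2^{-N}\le\min(R-1,\frac12)$. Put $\Omega=[\epsilon-1,\epsilon+1)$ and $\hat f=1_{\Omega\setminus\frac12\Omega}$. Both $\frac12\Omega$ and $\Omega\setminus\frac12\Omega$ meet each coset of $\mathbb Z$ once. For a $1$-admissible $v$ we have $\int_\Omega|v|^2=2\int_{\Omega/2}|av|^2$, so
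$$J_1(v)=\int_{\Omega\setminus\frac12\Omega}|v|^2\le\frac12\int_\Omega|v|^2\le\frac12 .$$

Suppose equality holds, and let $S=\{v\ne0\}$. Then $S\subset\Omega$, $S$ meets every coset, and $|a|=1$ on $S\cap\frac12\Omega$. If $x$ and $x+1$ were both in $S$, then $|a(\frac x2)|=|a(\frac x2+\frac12)|=1$, which is impossible. So $S$ meets each coset exactly once. Also, for $\eta\in\frac12\Omega$, we have $\eta\in S$ if and only if $2\eta\in S$.

Put $\sigma(\theta)=1$ if the point of $S$ over $\theta$ lies in $\frac12\Omega$, and $\sigma(\theta)=-1$ otherwise. Let $s=1$ on $\frac14\Omega+\mathbb Z$ and $s=-1$ elsewhere. The last equivalence becomes
$$\sigma(\eta)=s(\eta)\sigma(2\eta).\tag{3.5}$$

Hence $\sigma$ is fixed by the $L^2$ contraction $u\mapsto L(su)$. This operator sends functions of the first $n$ binary digits to functions of the first $\max(n,N+2)-1$ digits. Approximating $\sigma$ by step functions and iterating, we find that it depends only on $N+1$ digits. So (3.5) holds everywhere, and the product of $s$ along each periodic orbit is $1$. But for large $n$, the orbit of $1/(2^n-1)$ contains exactly one point where $s=-1$. Thus $J_1<\frac12$ always.

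Finally, set $\sigma=1$ on a small arc $(-r,r)$ and extend it by imposing (3.5) off that arc. The corresponding set $S$ satisfies $\frac12S\subset S$ and $|S\cap\frac12\Omega|\le\frac12+2r$. The functions with spectrum in $S$ form a member of $\mathcal R_1$ with error at most $\frac12+2r$. So the infimum of the error is $\frac12$, and it is not attained. This completes the proof of Theorem 1.3.

Theorem 1.1 has a consequence for wavelet design. The set $\mathcal O$ contains compactly supported smooth data. For such data, suppose an algorithm produces orthonormal scaling functions $\varphi_n$ whose errors tend to the infimum. Then no subsequence of $(\varphi_n)$ converges in $L^2$. Otherwise the projectors would converge strongly along that subsequence, whereas $\frac13P_U$ is not a projector.

We have not decided whether an open set of nonexistence occurs for a single real-valued signal, or whether existence in $\mathcal R_1$ holds at the endpoint $R=1$.
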